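# Stable Nash equilibria solve sparse sensor network localization: A global analysis in the physical dimension and its distributed implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network in which every sensor chooses its own position so as to fit the squared ranges to its neighbors. This is a non-convex potential game. It can have incorrect Nash equilibria (NE), and its potential can have incorrect local minima. We prove that no profile is both, provided the sensors fill a connected region and the measurement graph is a sufficiently good expander with well-spread neighborhoods. Every NE with a positive semidefinite Hessian is then the true configuration, up to a rigid motion and an error proportional to the noise. The result covers networks of $N$ sensors with $O(N)$ measurements, and random networks with $O(N\log N)$ measurements. It uses no extra dimension, regularizer or special initialization. A quantitative version gives a distributed algorithm that converges from every initial profile and needs $O(N)$ best responses per bit of accuracy.

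## I. Introduction

Data collected by a wireless sensor network are of little use without the places where they were collected. Typically a few anchor nodes know their positions, and some pairs of nodes measure their mutual distance. The sensor network localization (SNL) problem is to recover all positions from this information.

### A. Motivations and Challenges

Xu et al. [1] model SNL as a potential game with quartic payoffs. Their aim is to reach the true positions by local decisions, from an arbitrary start and without a relaxation. Their convergence theorems identify the limit with the true positions if a duality relation holds there, but do not show that it holds. They also state that generic global rigidity makes the NE unique [1, Proposition 1(ii)]. This statement fails even on a complete graph (Example 1 below).

It therefore remains to determine when equilibrium play localizes a network. Some restriction is unavoidable, because SNL is NP-hard even when its solution is unique [3].

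There are two obstacles. In the physical dimension, the potential has incorrect local minima even when all distances are known [5], [6]. On sparse networks there are also incorrect NE, however well the graph expands (Example 2). Thus neither small joint moves nor large individual moves suffice on their own.

### B. Contributions

We show that the two kinds of move suffice together.

1. We classify all approximate NE on expander networks deployed in a connected region. Each one is either accurate or has a direction of negative curvature bounded away from zero, uniformly in $N$ (Theorem 1). The region may be non-convex and have holes, the degrees may be bounded, and the noise may be adversarial.
2. We deduce that, with high probability, $O(N\log N)$ random exact ranges make the stable NE unique up to rigid motions (Corollary 1). This order is optimal for independent sampling.
3. We give a distributed algorithm that converges linearly from any initial profile, with communication nearly linear in the number of measurements (Theorem 2).

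The constants depend on the deployment law and are not explicit. Disk graphs with a short sensing radius are not expanders and are not covered.

### C. Related work

**Game-based approaches to SNL.** We use the payoffs of [1], whose noisy version appears in [2]. Our one structural change is that anchors play like the other nodes, over all of $\mathbb R^n$. Their known coordinates are used afterwards to fix the frame.

**Handling non-convexity in SNL.** The potential is the s-stress of multidimensional scaling [4]. Criscitiello et al. [6] showed that, on the complete graph, its incorrect local minima disappear when the estimates live in a sufficiently high dimension. For sensors in $\mathbb R^n$, Criscitiello [7] lowered that dimension to $2(n+1)$, and Yan and Zhao [8] lowered it to $n+1$.

The theorem in [8] assumes complete, exact data. Its authors note that missing edges, noise and quantitative bounds are outside its scope. The result for incomplete graphs reported in [7, Section 2] needs a dimension cubic in the number of missing edges. We work in dimension $n$ and allow almost all edges to be missing.

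Several ingredients have precedents. A single player's problem is the squared-range least-squares problem of Beck, Stoica and Li [9]. Pointwise optimality for population versions of the s-stress is studied by Murray and Pickarski [10]. Our identity (10) is a variant of the trace identities in [6], [7]. In Appendix B, the propagation of zero curvature and the treatment of non-parallel vectors parallel [8, Section 6]. There the extra dimension supplies a flat direction. Here it comes from an interface inside the deployment region.

**Algorithms for sparse SNL.** Recovery from random distances is possible by semidefinite programming [11] and by non-convex methods with a spectral initialization [12]. Expander sampling is familiar from matrix completion [13]. These results do not describe the equilibria of the game, or descent from an arbitrary profile.

### D. Outline

Section II fixes notation and Section III formulates the game. Section IV classifies its equilibria, and Section V gives the algorithm. Section VI contains examples and Section VII concludes. The longer proofs are in the appendices.

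## II. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B^+$ for the pseudoinverse. The symbol $\mathbb E$ denotes expectation. For quantities indexed by nodes it denotes the average $N^{-1}\sum_i$. Put $\|v\|_p=(\mathbb E|v|^p)^{1/p}$ and $\Delta v=v_i-v_j$. Rigid motions include reflections.

**Graph Theory.** Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$ with edge set $\mathcal E$, and let $d>0$. Put $P_{ij}=1/d$ on edges and $P_{ij}=0$ otherwise. For a function $g$ of ordered pairs of nodes, define
$$\langle g\rangle=\frac1N\sum_{i,j}P_{ij}g_{ij}.$$
For $\delta\le1/4$, call $\mathcal G$ a *$\delta$-expander* if all degrees lie in $[d/2,2d]$ and $\|P-\mathbf 1\mathbf 1^T/N\|\le\delta$. In that case
$$|\langle g_ih_j\rangle-\mathbb Eg\,\mathbb Eh|\le\delta\|g\|_2\|h\|_2. \tag{1}$$
Expanding the square then gives
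$$\langle|\Delta y|^2\rangle\ge(1-2\delta)\|y\|_2^2\ge\tfrac12\|y\|_2^2\qquad\text{if }\mathbb Ey=0. \tag{2}$$

**Game Theory.** Suppose player $i$ chooses $y_i\in\mathbb R^n$ to minimize $J_i(y)$. A function $\Phi$ is a *potential* if every move of a single player $i$ changes $\Phi$ and $J_i$ by the same amount [14].

**Definition 1.** A profile $y$ is a *$\tau$-NE* if no player can lower its cost by more than $\tau^2$ by moving alone. An *NE* is a $0$-NE. An NE is *stable* if $\nabla^2\Phi(y)\succeq0$.

In particular, an NE that locally minimizes $\Phi$ is stable.

## III. Problem formulation

### A. Sensor network localization problem

The true positions are $x_1,\dots,x_N\in\Omega\subset\mathbb R^n$, where $n\ge1$. Each edge carries a measurement $D_{ij}=D_{ji}$ with
$$\big|D_{ij}-|x_i-x_j|^2\big|\le\varepsilon.$$
The error of an estimate $y$ is
$$\operatorname{err}(y)=\min_R\big(\mathbb E|Ry_i-x_i|^2\big)^{1/2},$$
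where $R$ ranges over rigid motions. If the error is zero, any $n+1$ affinely independent anchors determine $R$.

**Assumption 1.** The region $\Omega$ is open, connected and of diameter at most $1$. The deployment law $\pi$ on $\Omega$ has a density that is locally bounded away from zero.

The diameter bound only fixes the unit of length. We place the origin at the mean of $\pi$.

**Definition 2.** A network is *$(\alpha,\delta)$-mixing* if:

- (a) the empirical law of the $x_i$ is within $\delta$ of $\pi$ in the 1-Wasserstein distance;
- (b) its graph is a $\delta$-expander;
- (c) for each node, the true positions of its neighbors have empirical covariance at least $\alpha I$.

Fix $\pi$ and $\alpha>0$. Throughout, $K$ denotes a positive constant that depends only on $\pi$ and $\alpha$ and may change between occurrences. It never depends on $N$ or $d$.

### B. Potential game formulation

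Define
$$\sigma_{ij}=|y_i-y_j|^2-D_{ij},\qquad J_i=\sum_jP_{ij}\sigma_{ij}^2,\qquad \Phi=\frac N2\langle\sigma^2\rangle.$$
The terms of $\Phi$ that contain $y_i$ sum to $J_i$, so $\Phi$ is a potential. With $k_{ij}=\sigma_{ij}I+2\Delta y\Delta y^T$, its Hessian $H$ satisfies
$$H_{ii}=4\sum_jP_{ij}k_{ij},\qquad H_{ij}=-4P_{ij}k_{ij}\ \ (i\ne j),\qquad v^THv=2N\langle\Delta v^Tk\,\Delta v\rangle. \tag{3}$$

To ignore outlying estimates, translate $y$ so that $\mathbb Ey=0$ and put
$$S=\Big\{i:\ |y_i|^2+\sum_jP_{ij}|y_j|^2\le3\Big\}.$$
Let $H_S$ be the principal submatrix of $H$ on these nodes.

**Problem 1.** (i) Which equilibria localize the network? (ii) Can the nodes reach one efficiently from an arbitrary profile?

## IV. Derivation of the global Nash equilibrium

### A. Dealing with non-convexity

We first study a game with a continuum of players, and then return to finite networks.

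**Step 1: a dual variable for each player.** Let $s=(x,y)$ be a random pair with $x\sim\pi$, $\mathbb Ey=0$ and $\mathbb E|y|^4<\infty$. A prime denotes an independent copy, and $\mathbb E'$ is expectation over that copy. Call the pair a *population equilibrium* if, almost surely, $y$ minimizes
$$\mathcal J(\xi)=\mathbb E'\big(|\xi-y'|^2-|x-x'|^2\big)^2$$
over $\xi\in\mathbb R^n$. We do not require $y$ to be a function of $x$. Define
$$C=\mathbb Eyy^T,\qquad c=\lambda_{\min}(C),\qquad B=C-cI,\qquad M=\mathbb Eyx^T,$$
$$a=|y|^2-|x|^2,\qquad\theta=\mathbb Ea+2c,\qquad\mu=\tfrac12(a+\theta),\qquad b=\mathbb E\mu y.$$
The scalar $\mu$ plays the role of the canonical dual variables in [1], with one variable per player instead of one per edge.

**Lemma 1.** At a population equilibrium, almost surely,
$$|y|\le1,\qquad\mu\ge0,\qquad(\mu I+B)y=Mx+b. \tag{4}$$
Moreover, one of the following holds:

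- (i) $y=Ox$ almost surely, for a fixed orthogonal matrix $O$;
- (ii) $c>0$, and some unit vector $\omega\in\ker B$ satisfies $\mu\,(\omega\cdot y)=0$ almost surely.

The proof is in Appendix A. In case (ii), every player is indifferent between its position and the mirror image of that position in $\omega^\perp$.

**Step 2: indifference is unstable.** Put $\sigma=|y-y'|^2-|x-x'|^2$ and $k=\sigma I+2(y-y')(y-y')^T$. For vector fields $V=V(s)$ and $U=U(s)$, let
$$Q(V,U)=\mathbb E\,(V-V')^Tk\,(U-U').$$

**Proposition 1.** Under Assumption 1, suppose a population equilibrium satisfies $Q(V,V)\ge0$ for all bounded continuous $V$. Then $y=Ox$ almost surely for an orthogonal matrix $O$.

The proof is in Appendix B. In its main case, a quadric separates the players on the mirror from those off it. Since $\Omega$ is connected, this quadric passes through $\Omega$. A player's stiffness normal to the mirror vanishes there at a linear rate, so its reciprocal is not integrable. We show that this divergence is incompatible with $Q\ge0$.

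**Step 3: estimates for finite networks.** The next two lemmas are proved in Appendix C. They rest on the fact that the Nash condition prevents errors from concentrating on a few nodes.

**Lemma 2.** If $\delta$ is small enough, the network is $(\alpha,\delta)$-mixing and $\varepsilon\le1$, then for every $\tau\ge0$ each centered $\tau$-NE satisfies
$$\|y\|_8^2\le K(1+\tau),\qquad\Phi(y)/N\le K(1+\tau)^2.$$

**Lemma 3.** There is $\eta>0$ such that, if $\delta$ is small enough, the network is $(\alpha,\delta)$-mixing and $\varepsilon,\tau\le\delta$, then each $\tau$-NE with $\operatorname{err}(y)\le\eta$ satisfies
$$\operatorname{err}(y)\le K(\varepsilon+\tau),\qquad\Phi(y)/N\le K(\varepsilon+\tau)^2.$$

### B. Classification of equilibria

The following theorem answers Problem 1(i). Its proof, and that of the corollary, are in Appendix D.

**Theorem 1.** Under Assumption 1, there are $\delta,\kappa\in(0,1)$ and $K$, depending only on $\pi$ and $\alpha$, with the following property. On every $(\alpha,\delta)$-mixing network, and for all $\varepsilon,\tau\in[0,\delta]$, every $\tau$-NE satisfies exactly one of these alternatives:

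- (i) $\operatorname{err}(y)\le K(\varepsilon+\tau)$ and $\Phi(y)/N\le K(\varepsilon+\tau)^2<\kappa$;
- (ii) $\Phi(y)/N\ge\kappa$, and $H_S$ has an eigenvalue at most $-\kappa$.

In particular, every stable NE satisfies $\operatorname{err}(y)\le K\varepsilon$. For exact data, the stable NE are precisely the images of the true configuration under rigid motions.

**Corollary 1.** Under Assumption 1, draw the $x_i$ independently from $\pi$. Independently of the positions, measure each pair independently with probability $p\ge K_0\log N/N$, where $K_0=K_0(\pi)$ is large enough. With probability tending to one, the conclusions of Theorem 1 hold, with $d=pN$, simultaneously for all admissible measurement errors.

If $p\le\frac12\log N/N$, the graph has isolated nodes with high probability. The order of $p$ therefore cannot be improved.

## V. Distributed implementation

### A. Distributed algorithm design

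The algorithm alternates best responses with a search for negative curvature. It has one parameter $L$, a large constant.

> **Algorithm 1.** *Input:* any profile $y$ and a tolerance $\tau_*\in(0,1]$.
>
> Set $\tau_0=\max\{1,\sqrt{\Phi(y)/N}\}$. For stages $m=0,1,\dots$, put $\tau_m=2^{-m}\tau_0$ and do the following.
>
> 1. While some player can lower its cost by more than $\tau_m^2$, let any one such player move to a best response.
> 2. If $\tau_m\le\tau_*$, return $y$.
> 3. Center $y$ and find $S$. If $S$ is empty, go to the next stage.
> 4. Draw independent standard Gaussian vectors $v_i$ for $i\in S$, and set $v_i=0$ elsewhere. On $S$, repeat $v\leftarrow v-H_Sv/L$ a total of $\lceil L^2\log N\rceil$ times.
> 5. Rescale to $\|v\|_2=1$. Then set $v_i=0$ wherever $|v_i|>L$.
> 6. Replace $y$ by whichever of $y$, $y+L^{-2}v$ and $y-L^{-2}v$ has the least potential.

### B. Interpretation of the algorithm

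A best response is a problem in $n$ variables, of the type solved in [9], and uses only data from neighbors. By (3), each iteration of step 4 is one round of exchanges between neighbors. Apart from detecting the end of step 1, each stage needs only a bounded number of network-wide sums. These can be computed along a spanning tree.

The truncation in step 5 is what converts negative curvature into a decrease of $\Phi$ proportional to $N$.

### C. Algorithm analysis

**Theorem 2.** Under Assumption 1, there are $\delta$, $L$ and $K$, depending only on $\pi$ and $\alpha$, with the following property. Let the network be $(\alpha,\delta)$-mixing, and let $\varepsilon\le\min\{\delta,\tau_*\}$. For every initial profile, with probability at least $1-K/N$, Algorithm 1 returns a profile with
$$\operatorname{err}(y)\le K\tau_*,$$
and each of its $1+\lceil\log_2(\tau_0/\tau_*)\rceil$ stages uses at most $KN$ best responses and $K\log N$ rounds in step 4.

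Thus each stage sends $O(|\mathcal E|\log N)$ vectors between neighbors.

**Proof.** Take $\kappa$ from Theorem 1. That theorem remains true when $\delta$ is decreased. Suppose step 1 ends with $\tau=\tau_m\le\delta$ in alternative (ii). We first show that, with probability at least $1-2/N$, step 6 lowers $\Phi$ by at least $\kappa N/(32L^4)$. In this part, $K$ is independent of $L$ and $\delta$.

By (3), for distinct $i,j\in S$ we have $\|H_{ii}\|\le K$ and $\|H_{ij}\|\le KP_{ij}$. Hence $\|H_S\|\le K<L$ for large $L$. Adding the $\tau$-NE inequalities for the moves $y_i\pm\xi$ gives
$$\xi^TH_{ii}\xi+4|\xi|^4\ge-2\tau^2.$$
Taking $|\xi|^2=\tau$ yields $H_{ii}\succeq-6\tau I$.

With probability at least $1-2/N$, the Gaussian vector has Euclidean norm at most $\sqrt nN$ and a component of size at least $1/N$ along a least eigenvector of $H_S$. Each iteration multiplies this component by at least $1+\kappa/L$. It multiplies the components with eigenvalue above $-\kappa/2$ by factors in $[0,1+\kappa/(2L)]$. The ratio accumulated in step 4 is at least $N^{\kappa L/4}$. For large $L$, the rescaled vector therefore satisfies $v^THv\le-\kappa N/4$.

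Write $v=\bar v+\tilde v$, where $\bar v$ is the truncated vector. Then $\mathbb E|\tilde v|\le1/L$. The bounds on the blocks of $H$, together with (1), give
$$\frac{\bar v^TH\bar v-v^THv}{N}\le6\tau+K\langle|\tilde v_i||v_j|\rangle\le6\delta+K(L^{-1}+\delta).$$
So $\bar v^TH\bar v\le-\kappa N/8$ for large $L$ and small $\delta$. Also $\langle|\Delta\bar v|^4\rangle\le32L^2$. With $t=L^{-2}$ and $L$ large,
$$\frac{\Phi(y+t\bar v)+\Phi(y-t\bar v)}2-\Phi(y)=\frac{t^2}2\bar v^TH\bar v+\frac{Nt^4}2\langle|\Delta\bar v|^4\rangle\le-\frac{\kappa N}{32L^4}.$$
This proves the claimed decrease.

Now fix $L$ and $\delta$. The first stage with $\tau_m\le\delta$ has $\tau_m>\delta/2$, and Lemma 2 gives $\Phi/N\le K$ after its step 1. Since $\Phi$ never increases, alternative (i) persists once it occurs. With probability at least $1-K/N$, alternative (ii) can therefore occur only in the first $K$ stages with $\tau_m\le\delta$.

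In those stages, and in all earlier ones, $\tau_m$ is bounded below by a positive constant. Apply Lemma 2 there and alternative (i) afterwards. After step 1 of every stage, we obtain
$$\operatorname{err}(y)\le K(\tau_m+\varepsilon),\qquad\Phi(y)\le KN(\tau_m+\varepsilon)^2.$$
The first bound gives the stated accuracy. If stage $m+1$ is run, then $\tau_m>\tau_*\ge\varepsilon$. Each of its best responses lowers $\Phi$ by more than $\tau_m^2/4$, so there are at most $KN$ of them. Stage $0$ has at most $N$. $\square$

## VI. Examples

All examples use exact data.

**Example 1 (generic global rigidity does not make the NE unique).** Consider the game of [1], with fixed anchors and large strategy sets, on the complete graph with three anchors and two sensors in the plane. Start with distinct anchors on a line and both sensors off it.

The mirror image of the sensors is a zero of $\Phi$ with positive definite Hessian. At that profile each sensor's cost has a unique, nondegenerate minimizer, because its neighbors affinely span the plane.

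Now perturb the five true positions slightly so that they are generic. By the implicit function theorem, a critical point persists near the mirror image. Each sensor's cost is uniformly coercive, so its global minimizers stay in a small neighborhood on which it is strictly convex. The critical point is thus an NE different from the true configuration.

**Example 2 (stability cannot be dropped).** Take any $(\alpha,\delta)$-mixing network. Replace each node $i$ by two non-adjacent copies $i^+,i^-$ at the same position, and each edge by the four corresponding edges. The new network is $(\alpha,\delta)$-mixing, with $2d$ in place of $d$.

Let $R$ be a hyperplane reflection, and minimize $\Phi$ subject to $y_{i^-}=Ry_{i^+}$ for all $i$. A minimizer exists by (2). Moving $i^+$ to $\xi$ and $i^-$ to $R\xi$ changes $\Phi$ by exactly twice the change caused by moving $i^+$ alone. The minimizer is therefore an NE.

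If it were congruent to the true configuration, the two copies of each node would coincide. All nodes would then lie on the mirror, contrary to Definition 2(c).

**Example 3 (the Nash condition cannot be dropped).** Let $\Omega=(-\frac12,\frac12)$, and let $\pi$ satisfy Assumption 1 with variance $c_0<1/512$. Use complete graphs with $d=N$, with $x_1=1/4$, and with empirical laws tending to $\pi$. Minimize $\Phi$ subject to
$$\sum_{j\ge2}y_j=0,\qquad\sum_{j\ge2}x_jy_j\ge0,\qquad y_1\le-\tfrac18.$$
Misplacing only node 1 shows that the minimum is $O(1)$. Apply the identity
$$\tfrac12\mathbb E\sigma^2=\mathbb Ea^2+(\mathbb Ea)^2+2\mathbb E(yy'-xx')^2$$
to the centered positions of the nodes $j\ge2$. It gives $\mathbb Ea^2\to0$, $\mathbb Ey^2\to c_0$ and $\mathbb Exy\to c_0$. The cost of node 1 at $\xi$ therefore tends to
$$(\xi^2-\tfrac1{16})^2+4c_0(\xi-\tfrac14)^2.$$
This equals $c_0$ at $-1/4$ and exceeds $1/512$ at $-1/8$. For large $N$, both inequality constraints are thus inactive, while the equality only fixes the translation. The minimizer is a local minimum of $\Phi$ that is not congruent to $x$.

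**Example 4 (bounded degree).** Let $\alpha=\frac12\lambda_{\min}(\operatorname{Cov}\pi)$, and choose finitely many sites whose empirical law is close to $\pi$. Take a regular $\delta$-expander of constant degree; arbitrarily large ones exist [15]. Replace each vertex by a group of sensors, one near each site, and join adjacent groups completely. The resulting network is $(\alpha,\delta)$-mixing and has $O(N)$ edges.

## VII. Concluding Remarks

On mixing networks, the SNL game has incorrect equilibria and its potential has incorrect local minima, but every stable NE localizes the network. Every inaccurate equilibrium has negative curvature bounded away from zero, which gives a globally convergent distributed method in the physical dimension.

Two questions remain open. One is to obtain explicit constants, which our compactness argument does not provide. The other is to classify the stable equilibria of short-range disk graphs, where different nodes see different parts of the region.

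## Appendix A: Proof of Lemma 1

**The dual relation.** Since $x'$ and $y'$ are centered, expansion gives
$$\mathcal J(\xi)=(|\xi|^2-|x|^2+\theta)^2+4\xi^TB\xi-8\xi\cdot(Mx+b)+\text{terms free of }\xi. \tag{5}$$
As $x$ is bounded, the minimizer $y$ is bounded. Stationarity gives the equation in (4), and then
$$\mathcal J(\xi)-\mathcal J(y)=(|\xi|^2-|y|^2)^2+4(\xi-y)^T(\mu I+B)(\xi-y). \tag{6}$$
Take a unit vector $\omega\in\ker B$. If $\omega\cdot y\ne0$, use $\xi=y-2(\omega\cdot y)\omega$ in (6). Otherwise use $\xi=y+t\omega$ with $t\to0$. Both cases give $\mu\ge0$.

**The bound on $y$.** Stationarity also reads
$$\mathbb E'[\sigma\,(y-y')]=0. \tag{7}$$
By continuity, this holds on the whole compact support of $s$. Choose a support point where $|y|$ takes its maximum $\rho$, and assume $\rho>0$. Then $g=y\cdot(y-y')$ satisfies $g\ge0$, $\mathbb E'g=\rho^2$ and $|y-y'|^2\ge g^2/\rho^2$. Since $|x-x'|\le1$, Jensen's inequality gives
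$$0=\mathbb E'[\sigma g]\ge\rho^{-2}\mathbb E'g^3-\mathbb E'g\ge\rho^4-\rho^2.$$
Thus $\rho\le1$.

**A trace identity.** Put
$$u=(C^+)^{1/2}y,\qquad A=\mathbb Eux^T,\qquad G=\mathbb E\mu uu^T,\qquad\beta=\mathbb E\mu u.$$
Equation (4) becomes
$$Ax=(\mu u-\beta)+Bu. \tag{8}$$
The matrix $\mathbb Euu^T$ is the orthogonal projector onto the range of $C$, which contains the range of $B$. Multiplying (8) by $u^T$ and averaging therefore gives
$$AA^T=G+B. \tag{9}$$
Let $w=\mathbb E|x-A^Tu|^2=\mathbb E|x|^2-\operatorname{tr}AA^T$. Since $\mathbb E\mu=\mathbb Ea+c$ and $\mathbb Ea=\operatorname{tr}C-\mathbb E|x|^2$, we obtain
$$\mathbb E[\mu(1+|u|^2)]+w=(n+1)c. \tag{10}$$

Suppose that $\mu=c$ almost surely and $w=0$. Then $AA^T=C$ and $x=A^Tu$. Hence $x\cdot x'=y\cdot y'$ on the support, which gives (i). By (10), this covers the case $c=0$.

Now let $c>0$. If $G+B$ is singular, a unit vector in its kernel gives (ii). Assume instead that $G+B\succ0$, so that $A$ is invertible. The remaining argument is homogeneous, so rescale $x$ and $y$ to make $c=1$.

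**A reciprocal inequality.** The vectors $\mu u$ and $\beta$ lie in the range of $G$ almost surely. By (8) and (9),
$$|x|^2=\max_p\{2p\cdot Ax-p^T(G+B)p\}\le(\mu u-\beta)^TG^+(\mu u-\beta)+u^TBu.$$
The inequality follows by maximizing the parts containing $G$ and $B$ separately. On the other hand, $\theta=1+\mathbb E\mu$, so the definition of $\mu$ gives
$$|x|^2=u^TBu+|u|^2+1+\mathbb E\mu-2\mu.$$
Put $p_0=G^+\beta$ and
$$\gamma=\mathbb E\mu-\beta^TG^+\beta=\mathbb E[\mu(1-p_0\cdot u)^2]\ge0.$$
Comparing the two formulas for $|x|^2$ yields
$$1+|u|^2+\gamma\le2\mu+\mu^2u^TG^+u-2\mu\,p_0\cdot u.$$
Since $u$ and $\mu$ are bounded, $\mu$ is bounded away from zero. Divide by $\mu$ and average:
$$\mathbb E\frac{1+|u|^2}{\mu}+\gamma\,\mathbb E\frac1\mu\le n+2.$$
By Cauchy–Schwarz, $\gamma\,\mathbb E\mu^{-1}\ge(\mathbb E[1-p_0\cdot u])^2=1$. Add (10) and use $\mathbb E(1+|u|^2)=n+1$ to get
$$\mathbb E\big[(\mu+\mu^{-1}-2)(1+|u|^2)\big]+w\le0.$$
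Thus $\mu=1$ almost surely and $w=0$, which gives (i). $\square$

## Appendix B: Proof of Proposition 1

We show that case (ii) of Lemma 1 is impossible. Since $k$ is bounded, $Q\ge0$ extends to bounded measurable fields by density in $L^2$.

Let $\mathcal Z=\ker B$, and let $z$ be the projection of $y$ onto $\mathcal Z$. Its covariance on $\mathcal Z$ is $cI$, with $c>0$. Case (ii) therefore implies that $\mu=0$ with positive probability.

By (4), the projection of $Mx+b$ onto $\mathcal Z$ equals $\mu z$. This affine function of $x$ vanishes on a set of positive Lebesgue measure, so it vanishes identically. Hence
$$\operatorname{range}M\subseteq\mathcal Z^\perp,\qquad b\in\mathcal Z^\perp,\qquad\mu z=0\ \text{almost surely}. \tag{11}$$

From now on all fields take values in $\mathcal Z$. We may then replace $k$ by its compression
$$k(s,s')=\sigma I+2(z-z')(z-z')^T.$$
Since $\mathbb E'\sigma=a+\mathbb Ea=2\mu-2c$, we have $\mathbb E'k=2(\mu I+zz^T)$. Therefore
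$$Q(V,U)=4\,\mathbb E[V^T(\mu I+zz^T)U]-2\,\mathbb E[V^TkU']. \tag{12}$$

**Claim.** Let $V_r$ be bounded fields that vanish almost surely outside balls shrinking to a point $s_0$ as $r\to0$. Suppose $\mathbb E|V_r|$ stays bounded and
$$\mathbb EV_r\to\omega,\qquad\mathbb E[V_r^T(\mu I+zz^T)V_r]\to0.$$
Then $k(s_0,s)\omega=0$ for every $s$ in the support.

To see this, note that $k$ is continuous and $k(s_0,s_0)=0$. So (12) gives $Q(V_r,V_r)\to0$. By Cauchy–Schwarz for $Q$, we get $Q(V_r,U)\to0$ for every bounded $U$. The first term of (12) also tends to zero, by Cauchy–Schwarz for $\mu I+zz^T$. Thus $\mathbb E[\omega^Tk(s_0,s)U(s)]=0$. Taking $U(s)=k(s_0,s)\omega$ proves the claim.

**Case $\dim\mathcal Z\ge2$.** There are support points $s_0,s_1$ with $z_0,z_1$ linearly independent. Choose $\omega\in\mathcal Z$ with $\omega\cdot z_0=0$ and $\omega\cdot z_1\ne0$. Set
$$V_r=\frac{\mathbf 1\{|s-s_0|<r\}}{\Pr(|s-s_0|<r)}\Big(\omega-\frac{\omega\cdot z}{|z|^2}z\Big).$$
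For small $r$ we have $z\neq0$ on this ball, so (11) gives $(\mu I+zz^T)V_r=0$ almost surely. The claim yields $k(s_0,s_1)\omega=0$.

Taking the inner product with $z_0$ gives $|z_0|^2=z_0\cdot z_1$. Exchanging the two points gives $|z_1|^2=z_0\cdot z_1$. Hence $z_0=z_1$, a contradiction.

**Case $\dim\mathcal Z=1$.** Regard $z$ as a scalar, and define
$$\ell(x)=B^+(Mx+b),\qquad q(x)=|x|^2-\theta-|\ell(x)|^2.$$
By (11), $M$ is singular. Restricting $q$ to $\ker M$ shows that this quadratic polynomial is not affine.

If $\mu=0$, then (4) shows that the component of $y$ in $\mathcal Z^\perp$ is $\ell(x)$, so $z^2=q(x)$. If $\mu>0$, then $z=0$ and $|y|\le|\ell(x)|$, so $q(x)\le-2\mu<0$. In particular, $q$ is positive somewhere in $\Omega$, because $\mathbb Ez^2=c>0$.

We next show that $q$ is negative somewhere in $\Omega$. Otherwise $\mu=0$ almost surely. Then $b=0$, $\theta=c$ and $By=Mx$, whence $MM^T=BC$. The matrix $T=B^+M$ satisfies $TT^T=CB^+$, which has $n-1$ nonzero eigenvalues, all larger than $1$. So $|Tx|\ge|x|$, and thus $q(x)\le-c$, on the hyperplane $\operatorname{range}T^T$. This hyperplane contains the mean of $\pi$, so it meets the connected set $\Omega$. That is a contradiction.

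The zero set of $q$ has empty interior. By connectedness, some $x_0\in\Omega$ lies in the closures of both $\{q>0\}$ and $\{q<0\}$. Every small ball about $x_0$ contains a segment on which $q$ changes sign. As $q$ is quadratic, the ball contains a zero of $q$ with nonzero gradient. The density of $\pi$ is bounded below near that zero, so
$$\int_{\{|x-x_0|<r,\ q>0\}}\frac{d\pi}{q}=\infty\qquad\text{for all }r>0.$$

We may therefore choose $t_r>0$ such that the set $F_r=\{|x-x_0|<r,\ q>t_r\}$ satisfies $I_r:=\int_{F_r}q^{-1}d\pi\ge1/r$. Put $V_r=\mathbf 1_{F_r}/(I_rq)$. On $F_r$ we have $\mu=0$ and $z^2=q$ almost surely, so
$$\mathbb EV_r=1,\qquad\mathbb E[(\mu+z^2)V_r^2]=1/I_r\le r.$$
Since $q(x_0)=0$, these fields concentrate at $s_0=(x_0,\ell(x_0))$. The claim gives
$$|y-\ell(x_0)|^2-|x-x_0|^2+2z^2=0\quad\text{almost surely}.$$
On $\{q>0\}$ we have $|y|^2-|x|^2=-\theta$, $y\cdot\ell(x_0)=\ell(x)\cdot\ell(x_0)$ and $z^2=q(x)$. So $q$ agrees with an affine function on a set of positive measure. This is impossible, because $q$ is a polynomial that is not affine. $\square$

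## Appendix C: Proofs of Lemmas 2 and 3

We use two tools.

**Reverse Hölder inequality.** Suppose $g\ge0$ and $g_i^4\le K_1\sum_jP_{ij}g_j^4$ for all $i$, with $\delta\le1/(2K_1)$. Then
$$\|g\|_8\le(2K_1)^{3/4}\|g\|_2. \tag{13}$$
Indeed, expansion gives $\|g^4\|_2\le K_1(\mathbb Eg^4+\delta\|g^4\|_2)$, so $\|g\|_8\le(2K_1)^{1/4}\|g\|_4$. Now apply $\|g\|_4\le\|g\|_2^{1/3}\|g\|_8^{2/3}$.

**Averaged deviations.** Average the $\tau$-NE inequalities for the individual moves $y_i\mapsto y_i-tv_i$. By the symmetry of $P$ and $\sigma$,
$$2t\langle\sigma\,\Delta y\cdot\Delta v\rangle\le\tau^2+2t^2\langle\sigma|v_i|^2\rangle+t^2\big\langle(2\Delta y\cdot v_i-t|v_i|^2)^2\big\rangle. \tag{14}$$

Below, $[g]_i=(\sum_jP_{ij}g_{ij}^2)^{1/2}$, so that $J_i=[\sigma]_i^2$.

**Proof of Lemma 2.** Comparing $y_i$ with the move to the origin gives
$$[\sigma]_i\le[\,|y_j|^2\,]_i+K+\tau.$$
Since $|y_i|^2\le2\sigma_{ij}+2D_{ij}+2|y_j|^2$, it follows that
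$$|y_i|^2\le K\big([\,|y_j|^2\,]_i+1+\tau\big).$$
Thus (13) applies to $g_i=|y_i|+\sqrt{1+\tau}$ and gives
$$\|y\|_8\le K(\|y\|_2+\sqrt{1+\tau}). \tag{15}$$
By (2), Cauchy–Schwarz and $\langle1\rangle\le2$,
$$\langle\sigma|\Delta y|^2\rangle\ge\tfrac12\langle|\Delta y|^4\rangle-K\ge\tfrac1{16}\|y\|_2^4-K.$$
Apply (14) with $v=y$ and $0<t\le1$, and bound its right side using (15):
$$2t\big(\tfrac1{16}\|y\|_2^4-K\big)\le\tau^2+Kt^2\big(\|y\|_2^4+(1+\tau)^2\big).$$
A small constant $t$ gives $\|y\|_2^4\le K(1+\tau)^2$. Both assertions now follow from (15). $\square$

**Proof of Lemma 3.** Center the $x_i$, apply an optimal rigid motion to $y$, and put $h=y-x$. Then $\|h\|_2=\operatorname{err}(y)$. Optimality implies that $\mathbb Eh=0$ and that $\mathbb Ehx^T$ is symmetric. Let $e=\|h\|_2+\varepsilon+\tau$. We may assume $e\le\eta+2\delta\le1$.

*Pointwise control.* Put
$$\rho_i=\Big(\sum_jP_{ij}|h_j|^4\Big)^{1/4}+\varepsilon+\tau.$$
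If player $i$ moves to $x_i$, its residuals have $[\cdot]_i$-norm at most $K(\rho_i+\rho_i^2)$. By the $\tau$-NE property, the same bound holds for its current residuals. The difference of the two residuals on the edge $ij$ is
$$|h_i|^2+2h_i\cdot(x_i-x_j)-2h_i\cdot h_j.$$
Hence
$$\big[\,|h_i|^2+2h_i\cdot(x_i-x_j)\big]_i\le K\rho_i(1+\rho_i+|h_i|).$$
By Definition 2(c) and the diameter bound, the left side is at least
$$2^{-1/2}\max\{2\sqrt\alpha\,|h_i|,\ |h_i|^2-2|h_i|\}\ge|h_i|(1+|h_i|)/K.$$
If $|h_i|\ge\rho_i$, then $1+\rho_i+|h_i|\le2(1+|h_i|)$. In all cases, therefore, $|h_i|\le K\rho_i$. Applying (13) to $|h_i|+\varepsilon+\tau$ gives
$$\|h\|_8\le Ke. \tag{16}$$

*Coercivity.* Put $p_{ij}=\Delta x\cdot\Delta h$ and $r_{ij}=|\Delta h|^2$. Then $|\sigma-2p-r|\le\varepsilon$. By (16),
$$\langle r^2\rangle\le Ke^4,\qquad\langle\sigma^2\rangle\le Ke^2.$$
Let $\Sigma=\mathbb Exx^T$. Averaging Definition 2(c) over the nodes gives $\Sigma\succeq(\alpha/4)I$. Over all pairs of nodes,
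$$\frac1{N^2}\sum_{i,j}p_{ij}^2=2\mathbb E(x\cdot h)^2+2(\mathbb E\,x\cdot h)^2+2\mathbb E\,h^T\Sigma h+2\operatorname{tr}\big((\mathbb Ehx^T)^2\big)\ge\frac\alpha2\|h\|_2^2.$$
The trace is nonnegative because $\mathbb Ehx^T$ is symmetric. Expanding $p^2$ into products and using (1) and (16), we get
$$\langle p^2\rangle\ge\frac\alpha2\|h\|_2^2-K\delta e^2.$$

*Conclusion.* Apply (14) with $v=h$ and $0<t\le1$. Its right side is at most $\tau^2+Kt^2e^2$. On the left,
$$\sigma\,\Delta y\cdot\Delta h=\sigma(p+r)\ge p^2-K(r^2+\varepsilon^2).$$
Consequently,
$$\frac\alpha2\|h\|_2^2\le K(\delta+e^2+t)e^2+K\varepsilon^2+\frac{\tau^2}{2t},$$
where $K$ is independent of $t$, $\eta$ and $\delta$. Choose these three constants small, and use $e^2\le2\|h\|_2^2+2(\varepsilon+\tau)^2$. This gives $e\le K(\varepsilon+\tau)$. Together with $\langle\sigma^2\rangle\le Ke^2$, it proves both assertions. $\square$

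## Appendix D: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Take $\eta$ from Lemma 3. It suffices to find $\delta$ and $\kappa$ such that $\operatorname{err}(y)>\eta$ implies alternative (ii). Decreasing $\delta$ afterwards ensures that Lemma 3 applies and that $K(\varepsilon+\tau)^2<\kappa$.

Suppose no such constants exist. Then there are $(\alpha,\delta_m)$-mixing networks with $\delta_m\to0$ and noise at most $\delta_m$, carrying centered $\delta_m$-NE of error greater than $\eta$, for which (ii) fails with $\kappa=\delta_m$.

*Passing to a limit.* By Lemma 2, the empirical laws of $s_i=(x_i,y_i)$ have bounded eighth moments. Along a subsequence they converge weakly to the law of a pair $s=(x,y)$. Averages of continuous functions of at most quartic growth converge as well. Thus $x\sim\pi$ and $\mathbb Ey=0$. For any two such functions $g$ and $\tilde g$, inequality (1) gives
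$$\langle g(s_i)\tilde g(s_j)\rangle\to\mathbb Eg(s)\,\mathbb E\tilde g(s). \tag{17}$$
In each use of (17) below, the noise contributes only $O(\delta_m)$.

Convergence of second moments gives
$$\mathbb E|y-Ox|^2\ge\eta^2\qquad\text{for every orthogonal }O. \tag{18}$$
By (17), $\Phi/N\to\frac12\mathbb E\sigma^2$. This limit is positive. Otherwise all distances on the support would agree, contradicting (18). For large $m$, the failure of (ii) must therefore mean that
$$H_S\succeq-\delta_mI. \tag{19}$$

*The limit is an equilibrium.* Fix $\xi\in\mathbb Q^n$ and a continuous function $\psi$ with values in $[0,1]$. Multiply player $i$'s inequality for the move to $\xi$ by $\psi(s_i)$, and average. By (17),
$$\mathbb E\big[\psi(s)(\mathcal J(y)-\mathcal J(\xi))\big]\le0.$$
Since $\psi$ and $\xi$ are arbitrary, $s$ is a population equilibrium. Lemma 1 gives $|y|\le1$ almost surely.

*The limit is stable.* By expansion and Lemma 2, $\sum_jP_{ij}|y_j|^2$ differs from the node average of $|y_j|^2$ by $O(\delta_m)$ in $\|\cdot\|_2$. In the limit, $|y|^2+\mathbb E|y|^2\le2$ almost surely. Hence $|S|/N\to1$.

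For a bounded continuous field $V$, put $v_i=V(s_i)$ on $S$ and $v_i=0$ elsewhere. Since $\langle\|k\|^2\rangle\le K$, Cauchy–Schwarz shows that removing the nodes outside $S$ changes $\langle\Delta v^Tk\Delta v\rangle$ by $o(1)$. Equations (3), (17) and (19) now give $Q(V,V)\ge0$.

By Proposition 1, $y=Ox$ for an orthogonal $O$. This contradicts (18) and proves the dichotomy.

Finally, at a stable NE we have $H_S\succeq0$, so (i) holds with $\tau=0$. For exact data, every rigid image of the true configuration globally minimizes $\Phi$ and is therefore a stable NE. $\square$

**Proof of Corollary 1.** Take $\alpha=\frac12\lambda_{\min}(\operatorname{Cov}\pi)$ and the corresponding $\delta$. Condition (a) of Definition 2 holds with probability tending to one by the law of large numbers.

We use the matrix Bernstein inequality [16]. For independent centered symmetric $N\times N$ matrices $X_l$ with $\|X_l\|\le1$ and $\|\sum_l\mathbb EX_l^2\|\le d$, it states that
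$$\Pr\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{d+t/3}\Big).$$
Apply it to the centered adjacency matrices of the individual pairs, with $t=\delta d/2$. The mean of $P$ is $(\mathbf 1\mathbf 1^T-I)/N$. So, for $N\ge2/\delta$, the spectral condition fails with probability at most $2Ne^{-\delta^2d/10}$. By Chernoff's bound, the degree condition fails with probability at most $2Ne^{-d/8}$.

Given the graph, the positions of each node's neighbors are independent samples from $\pi$. By Hoeffding's inequality for their first and second moments, condition (c) fails with probability at most $KNe^{-d/K}$. All these bounds tend to zero when $d\ge K_0\log N$ and $K_0$ is large. $\square$
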